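# Learning over Partially Observed Families of Sets: A Phase Transition for Expressive Hyperedge Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher order tasks on hypergraphs call for representations that separate all non-isomorphic vertex sets. In the worst case, Weisfeiler-Leman type networks achieve this only at an order linear in $N$, the number of vertices plus hyperedges. In hyperedge expansion, however, the input is only partially observed, and one may hope that the missing incidences destroy the hard instances. We show that this depends on the observation rate. There is an absolute constant $p_0>0$ such that, for *every* hypergraph whose incidences are observed independently at rates at most $p_0$, order $N^{o(1)}$ suffices with high probability, for all vertex sets at once. No assumption is made on degrees or cardinalities. Above a second absolute constant $p_1<1$, there are hypergraphs whose observations still require order $\Omega(N)$. The upper bound holds for every random graph with independent edges of probability at most $p_0$.

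## 1 Introduction

Interactions among varying numbers of entities are naturally recorded as a hypergraph. Srinivasan, Zheng and Karypis [18] proposed a message passing network on its incidence structure. They used it to classify unobserved hyperedges and to expand partially observed ones. Both tasks need a representation of vertex sets that is permutation invariant and separates non-isomorphic sets, in the sense of [17].

Invariant message passing cannot provide this on all inputs (Section 7.1). The standard remedy is to mark the queried set [20] and use a network of higher order $k$, whose power is that of the $k$-dimensional Weisfeiler-Leman algorithm, $k$-WL [12, 13]. Cai, Fürer and Immerman [4] showed that $k$ must then be linear in the input size. Their examples are highly structured, which raises the question of whether the obstruction survives noise.

Earlier work settles this when the noise can *add* edges. Color refinement identifies almost all graphs [2], and Erdős-Rényi graphs of every density have bounded WL dimension [1, 19]. Improving on [7], Anastos, Kwan and Moore [1] showed that color refinement separates all vertices of any graph once each vertex pair is flipped with probability $(1+\varepsilon)\ln N/N$. Their proof relies on the expansion of the added random edges.

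Partial observation adds nothing. It only removes incidences from an arbitrary hypergraph, and what remains may have poor expansion, very uneven degrees and many automorphisms. We know of no earlier sublinear bound in this model at any constant observation rate.

*The contributions of this work are:*

1. Below a universal observation rate, order $N^{o(1)}$ gives most expressive representations of all vertex sets of every hypergraph.
2. In this regime, the part of the input that ordinary message passing leaves unresolved has treewidth $N^{o(1)}$.
3. Near full observation, linear order remains necessary, even to separate two hyperedges of the same hypergraph.

## 2 Preliminaries

Logarithms are to base 2, and $N$ is assumed sufficiently large.

**(Hypergraph)** A hypergraph $H=(V,E)$ is given by its incidence matrix. Repeated and empty hyperedges are allowed. Its incidence graph $X$ has $N=|V|+|E|$ vertices.

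**(Color refinement)** The 1-WL algorithm computes the coarsest partition of a graph into *classes* such that vertices of one class have equally many neighbors in each class. We apply it to the uncolored graph $X$. The *unresolved graph* $Y$ is the subgraph induced by the classes of size at least two.

**($k$-WL)** Two colored graphs are $k$-WL equivalent if and only if they satisfy the same sentences of counting logic with $k+1$ variables [4]. Equivalently, Duplicator wins the bijective game with $k+1$ pebbles [10]. Every colored graph of treewidth $t$ is defined up to isomorphism by such a sentence with $t+O(1)$ variables [8].

**(Order)** The order $w(H)$ is the least $k$ such that, for every coloring of $X$, $k$-WL distinguishes the colored graph from all non-isomorphic colored graphs.

### 2.1 Problem Setup

**Partial observation.** Fix any hypergraph $H^*$. An *observation* $H$ keeps each incidence of $H^*$ independently, with a probability called its *rate*. Rates may differ between incidences. The problem is to bound $w(H)$ uniformly over $H^*$.

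## 3 Learning Framework and Theory

For $S\subseteq V$, color $X$ by its two sides, by any features, and by membership in $S$. Let $\Gamma_k(S,H)$ be the $k$-WL invariant of this colored graph. It is permutation invariant, and higher order networks attain its distinguishing power [12].

### 3.1 Theory

The proofs are given in the Appendix.

**Theorem 1 (Low rates).** *There are absolute constants $p_0>0$ and $C$ with the following property. If all rates are at most $p_0$, then with probability $1-O(1/N)$ both the treewidth of $Y$ and $w(H)$ are at most*
$$2^{C\sqrt{\log N}\,(\log\log N)^2}=N^{o(1)}.$$
*The same holds when $X$ is any random graph with independent edges of probability at most $p_0$.*

**Theorem 2 (High rates).** *There are absolute constants $p_1<1$ and $c>0$, and arbitrarily large featureless 5-uniform hypergraphs $H^*$, with the following property. If all rates are at least $p_1$, then with probability $1-o(1)$ the observation $H$ has two non-isomorphic hyperedges $e,e'$ with $\Gamma_k(e,H)=\Gamma_k(e',H)$ for all $k\le cN$.*

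**Remark 3.** At every fixed rate $p>0$, some hypergraphs have $w(H)=\Omega_p(\log N)$ with high probability. Hence the bound in Theorem 1 cannot be replaced by a constant.

### 3.2 Hyperedge Classification

Let $k$ be the bound in Theorem 1. With high probability, the following holds simultaneously for all $S\subseteq V$ and all pairs $(S',H')$: we have $\Gamma_k(S,H)=\Gamma_k(S',H')$ exactly when an isomorphism from $H$ to $H'$ carries $S$ to $S'$. On such inputs, every invariant classifier of vertex sets is a function of $\Gamma_k$.

### 3.3 Hyperedge Completion

The order $w(H)$ covers all colorings. We may therefore mark a partial hyperedge and a candidate completion with different colors. Every invariant score of the completion is then a function of the resulting representation.

## 4 Results

The table compares the theorems with earlier bounds on the WL dimension.

| Input | Dimension needed | Source |
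|---|---|---|
| Worst case | $\Theta(N)$ | [4] |
| Erdős-Rényi graph | $O(1)$ | [1, 19] |
| Worst case, pairs flipped at rate $(1+\varepsilon)\ln N/N$ | $O(1)$ | [1] |
| Worst case, observed at rates $\ge p_1$ | $\Theta(N)$ | Theorem 2 |
| Worst case, observed at rates $\le p_0$ | $N^{o(1)}$ | Theorem 1 |

## 5 Discussion

The transition differs from the usual percolation transition. The constant $p_0$ does not depend on the degrees, and $X$ may remain dense and connected. What breaks apart is the set of vertices that message passing confuses.

By conditioning, Theorem 1 allows any random process to produce $H^*$. It thus covers missing hyperedges combined with missing incidences. It also covers separately exchangeable incidence matrices generated by a kernel bounded by $p_0$.

Theorem 1 is the main result. Following the difference between the walks from two vertices is related to the exploration in [1], and Lemma 5 adapts an argument of [3, 11]. Theorem 2 combines known ideas: parity gadgets [4], their rigid variants [9], robust asymmetry [14] and local consistency of random equations [16]. For recent work on WL-equivalent graphs at large edit distance, see [15].

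## 6 Conclusions

Partial observation removes the linear order barrier at low rates and preserves it at high rates. The constant $p_0$ in our proof is very small, and we do not show that the transition occurs at a single rate. It also remains open whether order $O(\log N)$ suffices at low rates.

## 7 APPENDIX

### 7.1 Examples

Consider the disjoint union of a triangle and a hexagon, without features. Invariant message passing gives all vertices one state and all edges another. Every edge meets three edges, including itself. The readout of [18] therefore gives a triangle edge and a hexagon edge the same representation. So the separation corollary of [18] needs further hypotheses.

Next, join two vertices by very many paths of a fixed length. Many of the surviving paths remain interchangeable at any constant rate. Thus $Y$ can have linearly many vertices, which is why Theorem 1 bounds its treewidth.

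### 7.2 Proofs of Remarks and Theorems

#### Conventions for Theorem 1

Let $X$ have independent edges of probability at most $p_0\le 1/2$. Generate it in two steps. First sample a graph $G$ with all probabilities doubled. Then keep each edge of $G$ according to a fair coin. Except in Lemma 6, we condition on $G$. To *open* a vertex is to reveal the coins of all its edges. Unless stated otherwise, degrees refer to $X$.

A *pair* is a set $T=\{x,x'\}$ of two distinct vertices of one class. For any two-element set $T=\{x,x'\}$, put $f_T=\delta_x-\delta_{x'}$, with an arbitrary choice of sign.

A vector is *balanced* if it sums to zero on every class. The adjacency matrix $A$ of $X$ preserves balanced vectors, and balanced vectors vanish outside $Y$. Hence, for a pair $T$, the vector $A^tf_T$ is a difference of counts of walks *inside $Y$*.

For a rooted tree $\mathcal T$, let $\hom(\mathcal T,w)$ count its homomorphisms to $X$ that send the root to $w$. This count is constant on classes. So every balanced $f$ satisfies
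$$\sum_w f(w)\hom(\mathcal T,w)=0. \tag{1}$$

Lemmas 4 and 5 bound the probability of such equations, and Lemma 6 shows that cycles are rare. Lemma 7 controls the local growth of $Y$. Lemma 8 excludes long or repeatedly branching chains of pairs.

#### Three probability estimates

In the next two lemmas, $f$ is fixed and some coins may already be revealed.

**Lemma 4.** *If $e\ge1$ unrevealed edges join the support of a real vector $f$ to its complement, then*
$$\Pr\Big[\sum_w f(w)\deg w=0\Big]\le\min(1/2,e^{-1/2})\le(4e)^{-1/4}.$$

*Proof.* Fix all other coins. The sum is then an affine function of $e$ coins, each with a nonzero coefficient. The Littlewood-Offord bound [5] gives probability at most $\binom e{\lfloor e/2\rfloor}2^{-e}$. ∎

**Lemma 5.** *Let $\mathcal T_1\subset\dots\subset\mathcal T_b$, with $b\ge2$, be trees with $1,\dots,b$ edges and a common root of degree one. Suppose the unrevealed edges contain $m$ copies of $\mathcal T_b$. Suppose any two copies share only vertices that are roots in both or have maximal depth in both.*

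*Let $q>b$ be prime. Let $f$ be an integer vector that is nonzero modulo $q$ on the roots and zero on all other vertices of the copies. Then (1) holds for all of $\mathcal T_1,\dots,\mathcal T_b$ with probability at most*
$$q^{-b}+\exp(-8m4^{-b}/q^2).$$

*Proof.* Let $P$ be a nonzero linear combination modulo $q$ of the $b$ sums, and let $\mathcal T_j$ be the largest tree it involves. Let $z_{a,u}$ be the coin of the $u$-th edge of $\mathcal T_j$ in copy $a$. Fix all other coins. Then $P$ has degree at most $j$ in these variables.

Consider a monomial containing one variable for each $u$. It can only arise from an edge-injective homomorphism of $\mathcal T_j$ into these edges, with the root sent to a root. The first edge enters one copy. All later edges must descend within that copy, since a vertex at which they start belongs to no other copy. The monomial is therefore $\prod_u z_{a,u}$ for a single $a$. Its coefficient $c_a$ is a nonzero multiple of $|\mathrm{Aut}(\mathcal T_j)|$ times a root value of $f$. Hence $c_a\ne0$ modulo $q$.

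Put $\omega=e^{2\pi i/q}$. Apply Cauchy-Schwarz once for each $u$, introducing independent copies $z'$. All other monomials cancel, and we obtain
$$|\mathbb E\,\omega^P|^{2^j}\le\prod_a\mathbb E\,\omega^{c_a\prod_u(z_{a,u}-z'_{a,u})}
=\prod_a\Big(1-2^{-j}\big(1-\cos\tfrac{2\pi c_a}q\big)\Big)\le e^{-8m2^{-j}/q^2}.$$
Fourier inversion on $\mathbb Z_q^b$ finishes the proof. ∎

Call a graph *slim* if it has at most two components and its vertices can be partitioned as follows. Each part has at most five vertices, the parts are the nodes of a tree of maximum degree three, and every edge joins adjacent parts.

**Lemma 6.** *There is an absolute constant $\beta\ge15$, independent of $p_0$, such that with probability at least $1-1/N$ every slim subgraph $F$ of $X$ satisfies*
$$p_0^{|V(F)|-|E(F)|}\le N^3\prod_{u\in V(F)}(2+\deg u)^\beta .$$

*Proof.* There are $2^{O(v)}$ isomorphism types of slim graphs on $v$ vertices, each of maximum degree at most 15. Put $\mu_u=\mathbb E\deg u$. Chernoff's bound gives $\mathbb E(2+\deg u)^{-30}=O((1+\mu_u)^{-30})$. Each edge affects two degrees, so Finner's inequality [6] gives, for any $v$ vertices,
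$$\mathbb E\prod_u(2+\deg u)^{-15}\le\prod_u\big(\mathbb E(2+\deg u)^{-30}\big)^{1/2}\le2^{O(v)}\prod_u(1+\mu_u)^{-15}.$$
Conditioning on the presence of some edges only decreases the left side.

Fix a type and a rooted spanning forest of it. We bound the expected sum of $p_0^{v-|E(F)|}\prod_u(2+\deg u)^{-\beta}$ over its copies in $X$. The probabilities of the edges outside the forest absorb the power of $p_0$. Sum over the images of the vertices, starting from the leaves. Each child of $u$ contributes at most $\mu_u$, and these factors are absorbed by $(1+\mu_u)^{-15}$. The roots contribute at most $N^2$.

The result is at most $N^2\,2^{O(v)-(\beta-15)v}$. For large $\beta$, the sum over all types is at most $N^2$. Apply Markov's inequality. ∎

#### Local growth

Put $d=\lceil\sqrt{\log N}\rceil$ and $\kappa=2^{101d}$. In any graph, a *blob* is a connected set of at least $d$ vertices. It can be shrunk to exactly $d$ vertices around any chosen member. A set is *$\mu$-thin* if it meets at most $\mu$ members of every family of disjoint blobs.

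We will use the following rule.

(2) *If the closed neighborhood of every vertex is $\kappa$-thin and $U$ is $\mu$-thin, then the closed neighborhood of $U$ is $\mu(\kappa+1)$-thin.*

Indeed, assign each blob that avoids $U$ but is adjacent to it to a neighbor in $U$. Each neighbor receives at most $\kappa$ blobs. Adding each used neighbor to one of its blobs gives disjoint blobs meeting $U$, so at most $\mu$ neighbors are used.

**Lemma 7.** *With probability $1-O(1/N)$, the following hold in $Y$.*

*(a) The closed neighborhood of every vertex is $\kappa$-thin.*

*(b) The intersection of any class with any component is $\kappa^5$-thin.*

*Proof.* Fix two vertices $x,x'$. Put $f_t=A^t(\delta_x-\delta_{x'})$ and $R_t=\bigcup_{j\le t}\operatorname{supp}f_j$, with $R_{-1}=\emptyset$. Opening $R_{t-1}$ determines $f_t$ and $R_t$. Let $t_0=\lceil20\log N\rceil$ and $R(x,x')=R_{t_0}$.

Suppose that $G-R_t$ contains $2^{100d}$ disjoint blobs that are $G$-adjacent to $R_t\setminus R_{t-1}$, for some $t\le t_0$. Each gives an unrevealed tree with $d$ edges, rooted in $\operatorname{supp}f_t$. There are at most $4^d$ shapes, so at least $2^{98d}$ of these trees have the same shape.

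Each root value has $O(\log^2N)$ prime factors. So some prime in $[2^{20d},2^{21d}]$ divides at most half of these values. By Lemma 5, $f_t$ is then balanced with conditional probability at most $2N^{-20}$. By a union bound, we may assume that this situation occurs for no pair and no $t\le t_0$.

Take disjoint blobs that avoid $x,x'$ and meet the closed neighborhood of $R(x,x')$. For each, consider the first $t$ at which it meets the closed $G$-neighborhood of $R_t$. At that time it avoids $R_t$ and is $G$-adjacent to $R_t\setminus R_{t-1}$. Since $(t_0+1)2^{100d}+2\le\kappa$, we obtain:

(3) *For every pair, the closed neighborhood of $R(x,x')$ is $\kappa$-thin.*

This proves (a).

Next suppose that a pair has finite distance greater than $t_0$ in $Y$. For each $t\le t_0/2-1$, a geodesic between its vertices supplies an edge from $R_t\setminus R_{t-1}$ to the complement of $R_t$. Applying Lemma 4 in each of these rounds bounds the probability by $N^{-9}$. We exclude this event for all pairs too.

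For (b), let $W_1,\dots,W_m$ be disjoint blobs of size $d$ in one component. Suppose they contain vertices $x_1,\dots,x_m$ of one class. If $x_c$ has different distances from $x_a$ and $x_b$, then $x_c\in R(x_a,x_b)$. By (3), this holds for at most $\kappa$ indices $c$.

On $\{2,\dots,m\}$, draw an arc $b\to c$ when $b\ne c$ and $\operatorname{dist}(x_b,x_c)\ne\operatorname{dist}(x_1,x_c)$. Outdegrees are at most $\kappa$, so there is an independent set $I$ of size at least $(m-1)/(2\kappa+1)$. For distinct $b,c\in I$ we have $\operatorname{dist}(x_1,x_b)=\operatorname{dist}(x_b,x_c)=\operatorname{dist}(x_1,x_c)$. So all these distances have one value $\delta\le t_0$.

We may assume $|I|\ge2$. Fix distinct $a,b\in I$ and put $\rho=\lceil\delta/2\rceil-1$. The ball of radius $\rho$ around $x_a$ lies in $R(x_a,x_b)$. By (2) and (3), the ball of radius $\rho+2$ is $\kappa(\kappa+1)$-thin.

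For $c\in I\setminus\{a\}$, enlarge $W_c$ by the last $\rho$ steps of a geodesic from $x_a$ to $x_c$. The enlarged sets meet the ball of radius $\rho+2$. The added segments are disjoint because $2\rho<\delta$, so each enlarged set intersects at most $d+t_0$ others. Thus $|I|-1\le(d+t_0+1)\kappa(\kappa+1)$, and $m\le\kappa^5$. ∎

#### Chains and forks

Fix a sufficiently large absolute constant $\ell$, and set
$$D=2\ell^2,\qquad s_0=2^{\ell^3},\qquad B=s_0^{\ell^2},\qquad \eta=\frac1{400\ell^6},\qquad p_0=s_0^{-323\ell\beta/\eta}.$$
Also set
$$\lambda=\lceil5\ell\log\log N\rceil,\qquad n_0=\lceil6\log N\rceil,\qquad L=\lambda n_0,\qquad J=\lceil\log n_0\rceil+2.$$

Components of $Y$ that share a class meet exactly the same classes. Take any component. If it meets some class in just one vertex, add a second component meeting that class. Call the result $Z$.

The nonempty intersections of classes with $Z$ are called *cells*. Each has at least two vertices, and the graph between any two cells is biregular. Let $Q$ be the connected graph on the cells in which two cells are adjacent when an edge joins them.

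Choose a root in $Q$. The *height* of a cell, and of its vertices, is its distance from the root. A cell is *big* if its vertices have degree greater than $B$. Choose a breadth-first tree $\mathcal S$ in which each root path contains as many big cells as any geodesic with the same ends. This is achieved by choosing parents in order of height.

A *chain* is a sequence of pairs, one in each cell of a downward path of $\mathcal S$. Each vertex after the first pair has a designated neighbor, its *parent*, in the preceding pair.

Every pair extends upward to a chain from any ancestor cell. At each step, choose a parent for both vertices. If the parents coincide, add any other vertex of their cell.

A *fork of depth 0* is a pair, called its *top*. A *fork of depth $j$* with top $T$ consists of two forks of depth $j-1$ and two chains from $T$ to their tops. We require that:

- the two tops have the same height, at least $2\lambda$ more than that of $T$;
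- the cells of one subfork are at distance greater than $10\ell$ in $Q$ from the cells of the other.

**Lemma 8.** *With probability $1-O(1/N)$, no choice of $Z$ and $\mathcal S$ admits a chain of $L$ steps or a fork of depth $J$.*

*Proof.* We describe a procedure that follows *advice*, opens vertices and performs tests. It can be run on any $X$ with any advice. It fails if a test fails or if the advice violates the rules. Each move has a *price*.

We first show that the expected total price of successful runs is small. We then show that a long chain or a deep fork gives a successful run of substantial price.

**The procedure.** It maintains a list of *tasks*. A task has a clock $i$ and four named two-element sets $T_1,\dots,T_4$, with nominal heights $i_a\in[i,i+\ell)$. Initially the advice names one set, used four times, and $i=i_a=0$.

After each move, the advice says whether the current task continues, ends or splits. A split produces the tasks $(T_1,T_1,T_2,T_2)$ and $(T_3,T_3,T_4,T_4)$, with the same clock and heights. Write $G'$ for $G$ without the vertices opened before the current move. There are two kinds of move.

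**Exploring move.** This move has price 2. It requires all named vertices to have $G'$-degree at most $B$. Fix reals $\alpha_1,\dots,\alpha_4$ that are linearly independent over $\mathbb Q$. In round $t=0,1,\dots$, open the support of
$$f_t=\sum_{a:\ i_a\le i+t}\alpha_aA^{i+t-i_a}f_{T_a}.$$
This vector is known before the round. So is the number $e_t$ of unrevealed edges leaving its support. For $t\ge\ell$, test that $e_t\ge1$ and $\sum_wf_t(w)\deg w=0$. Put $\Pi_t=\prod_{j=\ell}^t4e_j$.

Stop at the first $t\in[2\ell,3\ell-1]$ with $e_t^{64}\le\Pi_t$. The advice then names the eight new vertices among the outer ends of these $e_t$ edges. There are at most $\Pi_t^{1/8}$ choices.

If there is no such $t$, stop at $t=3\ell-1$. In this case $\log\Pi_t\ge(64/63)^\ell$. The advice names each new vertex by a path of length $i+3\ell-i_a$ from the corresponding $T_a$. The path must lie in $X\cap G'$, and its inner vertices must be opened and have degree at most $B$. There are at most $(2B^{3\ell})^8\le\Pi_t^{1/8}$ choices, since $\ell$ is large.

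In both cases the clock and all heights become $i+t+1$.

By Lemma 4, $\Pi_t^{1/4}$ times the indicator that all tests have passed is a supermartingale of mean at most one. At the stopping time, $\Pi_t\ge4^\ell$. So the expected number of successful choices is at most
$$4^{-\ell/8}. \tag{4}$$

**Jumping move.** Let $g(x)$ be the degree of $x$ in $G'$, and call $x$ a *hub* if $g(x)>D$. Define two further quantities in $G'$:

- $h(x)$ counts the hubs reachable from $x$ by a path of $1$ to $\ell$ edges with no inner hub;
- $u(x)$ counts the paths of $\ell$ edges from $x$ with no hub after $x$.

A *hop* advances one $T_a$ by some $j\in[1,\ell]$ heights. Each new vertex $y$ is named as the end of a $j$-edge path in $G'$ from some $x\in T_a$. Either the advice names a path counted by $u(x)$, or it names the first hub after $x$, its position, and then each subsequent vertex. In the second case, the named vertices before $y$ are *relays*.

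A relay $v$ has *scale* $\max(s_0,g(v))$. A member $x$ of a named set has scale
$$\big\lceil\max\big(s_0,\ h(x),\ u(x)^{1/\ell},\ g(x)^{1/\ell^2}\big)\big\rceil .$$

In stage $r=1,2,\dots$, advance each of the four sets by hops until its height is at least $i+4\ell r$. Let $s_r$ be the largest scale seen in this move so far, including the starting sets. Stop at the first $r\ge2$ with $s_r\le s_{r-1}^2$. Put $s=s_{r-1}$ and set the clock to $i+4\ell r$. Scales are at most $N$, so $r\le2+\log\log N$ and all heights stay below $i+\lambda$.

If all scales involved are at most $\sigma$, a hop of length $j$ offers at most $\sigma^{2j}$ choices per vertex. A stage then offers at most $\sigma^{80\ell}$ choices. Going backward from the last stage, the scales are bounded by $s^2,s,s^{1/2},\dots$. Allowing also for $r$, there are at most $s^{321\ell}$ choices with a given $s$. No coin has been revealed in this move so far.

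If $s=s_0$, there is no test, and the price is $s_0^{1-323\ell}$.

If $s>s_0$, the price is $s$. We test the first vertex $x$ of scale $s$, which was named before the last stage. If $x$ is a relay, open it and test that $\deg x\le D$. Otherwise $x$ lies in a named set $T=\{x,x'\}$. Open the supports of $A^tf_T$ for $t\le\ell$, and test
$$\sum_w(A^tf_T)(w)(\deg w)^j=0\qquad(0\le t\le\ell,\ 0\le j\le\ell^2).$$
These are the equations (1) for *brooms*, that is, paths with $j$ leaves attached at the far end.

We claim that the test passes with probability at most $s^{-\ell^2/10}$. For a relay, the probability is at most $(s+1)^D2^{-s}$. If the scale comes from $g(x)$, the claim follows from Lemma 4. Two cases remain.

*The scale comes from $u(x)$.* Each vertex other than $x$ lies on at most $\ell D^\ell$ of the counted paths. We can therefore choose $m\ge s^{\ell/2}$ of them that avoid $x'$ and are disjoint apart from $x$. Put $b=\ell$.

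*The scale comes from $h(x)$.* Choose one path to each counted hub. Each vertex other than $x$ lies on at most $2D^\ell$ chosen paths. Select paths of one length that avoid $x'$ and are disjoint apart from $x$.

Give each selected hub $\ell^2$ leaves outside its own path and different from $x'$. The leaves of one broom meet at most $\ell^2$ other paths. We can thus keep a fraction $1/(2\ell^2+1)$ of the brooms so that no leaf lies on a retained path. All losses are factors $2^{O(\ell\log\ell)}$. So we retain $m\ge s^{1/2}$ brooms, each with the same number $b\in[\ell^2,2\ell^2]$ of edges.

In both cases, apply Lemma 5 with a prime in $[m^{1/4},2m^{1/4}]$. Since $4^b\le m^{1/4}$, the probability is at most $2m^{-b/4}\le s^{-\ell^2/10}$. This proves the claim.

**Total price.** Condition on any history. By (4) and the claim, the expected sum of prices over all successful next moves is at most
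$$3\Big(2\cdot4^{-\ell/8}+s_0^{1-2\ell}+\sum_{s>s_0}s^{321\ell+1-\ell^2/10}\Big)\le\frac12 .$$
The factor 3 accounts for continuing, ending or splitting.

Define the price of a run as the product of the prices of its moves. The expected total price of successful runs of $n_0$ moves is at most $N^22^{-n_0}\le N^{-4}$. So, with probability at least $1-N^{-3}$:

(5) *No successful run of $n_0$ moves has price at least $1/N$.*

**Following a chain or fork.** Assume the conclusion of Lemma 6, and suppose that a forbidden chain or fork exists. Measure heights from its top.

For a chain, use one task with four copies of it. For a fork, each subfork of depth at least two gets a task. This task follows the four chains from its top to the tops two levels below. Once the clock reaches the tops one level below, the task splits, or ends if its depth is two. Moves advance by less than $\lambda$, so they stay within the four chains and every task makes a move. In either case at least $n_0$ moves are available, and we perform the first $n_0$.

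We choose an exploring move when both of the following hold.

- **(R1)** The named vertices have $G'$-degree at most $B$, and chain $a$ has no big cell at heights in $(i_a,i+3\ell]$.
- **(R2)** At each height $j\in[i_a,i+3\ell]$, both vertices of chain $a$ lie in $\operatorname{supp}A^{j-i_a}f_{T_a}$.

Otherwise we jump. Each hop ends at the first cell of degree greater than $D$, or after $\ell$ steps if there is none.

We check that this advice is valid. All tested vectors are balanced, and all relays have degree at most $D$. Thus the tested equations and degree conditions hold, and all opened vertices lie in $Z$.

A move opens only vertices within distance $3\ell$ in $Q$ of its chains, at heights below its new clock. Sibling subforks are more than $10\ell$ apart. Hence, at the start of every move, the task's chain vertices of height at least $i$ are unopened. Those of height greater than $i$ also have no opened neighbor in $X$.

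In particular, a hop of fewer than $\ell$ steps ends at hubs, so every hop has an allowed description. In an exploring move, (R2) implies that chain vertices of height $i+t$ are opened exactly in round $t$. So $e_t\ge1$ for $t\ge\ell$, and both naming rules apply. The run is successful.

**The price of this run.** Let $F$ consist of the chain vertices passed during the run and their parent edges. Suppose that $n$ of the moves are jumps with $s=s_0$.

In such a move (R1) holds, since otherwise $s_1>s_0$. So (R2) fails at some vertex $y$ of a chain $a$, at a height $j$. One member of $T_a$ reaches $y$ along parent edges. The difference of walk counts vanishes at $y$, so the other member also reaches $y$ in $j-i_a$ steps inside $Z$.

Heights increase at each step of this second path. By the choice of $\mathcal S$, it has no big inner cell. Add it to $F$. This creates a vertex with two neighbors at the preceding height.

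The added paths occupy disjoint height ranges along any line of descent of tasks. In different subforks they are disjoint by the distance condition. So the $n$ vertices just found are distinct. Every vertex outside the top has a neighbor at the preceding height, and therefore
$$|E(F)|\ge|V(F)|-2+n.$$

The graph $F$ is slim. For each subfork and each height after its top, up to and including the next tops, form one part. It consists of the at most four vertices of the two chains at that height, and at most one vertex of an added path. The top pair is one further part. A single chain is partitioned by height.

Raise the inequality of Lemma 6 to the power $\eta/\beta$:
$$s_0^{323\ell(n-2)}\le N^{3\eta/\beta}\prod_{v\in V(F)}(2+\deg v)^\eta . \tag{6}$$

We distribute the product among the moves.

- The vertices passed in an exploring move contribute at most $(2+B)^{24\ell\eta}\le2$.
- Stage $r$ of a jump passes at most $40\ell$ vertices, each of degree at most $s_r^{\ell^2}$. Together with any added path, the whole jump contributes at most $s^{326\ell^3\eta}\le s$.
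- The top pair contributes at most $(N+2)^{2\eta}$.

By (6), the price of the run is at least $s_0^{-646\ell}N^{-3\eta/\beta}(N+2)^{-2\eta}\ge1/N$. This contradicts (5). ∎

#### Proof of Theorem 1

Assume the conclusions of Lemmas 7 and 8, and fix $Z,Q,\mathcal S$. Every pair extends upward to a chain, so $\mathcal S$ has depth less than $L$. Every cell is $K$-thin in $Z$, where $K=2\kappa^5$.

A connected set of cells can be *lifted* to a connected set of vertices, one in each cell, starting from any prescribed vertex. Lemma 7(a) therefore also holds in $Q$. By (2), balls of radius $r$ in $Q$ are $(\kappa+1)^r$-thin.

**Small cells.** Call a cell *small* if it has at most $Kd$ vertices. We claim that every connected set of $d$ cells contains a small cell.

Suppose not. A maximal family of disjoint lifts has at most $K$ members. Choose a random lift along a spanning tree, using a uniform starting vertex and uniform neighbors. By biregularity it is uniform in each cell. It therefore avoids the family with positive probability, which contradicts maximality.

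**A tree of bounded growth.** Take a maximal family of $M$ disjoint blobs of size $d$ in $Q$, and mark a small cell in each. Let $\mathcal S'$ consist of the marked cells and their ancestors.

Consider the cells of $\mathcal S'$ of one height in a ball of radius $10\ell$. Attach to each a downward path to a marked cell, together with the blob of that cell. Each resulting set intersects at most $L+d$ others. By thinness, the whole ball contains at most
$$(20\ell+1)(L+d+1)(\kappa+1)^{10\ell}\le\Delta:=\kappa^{20\ell}$$
cells of $\mathcal S'$.

Call the small cells of $\mathcal S'$ *nodes*. Connected sets of non-small cells have fewer than $d$ members. So, under the ancestor order, the nodes form a forest with at most $\Delta^3$ roots and at most $\Delta^3$ children per node.

**Extracting a fork.** Put $\Lambda=\Delta^{3\lambda}$. For $j\le J$, we claim that a node with at least $\Lambda^j$ descendant nodes, counting itself, contains the top of a fork of depth $j$ within $\mathcal S'$. This is clear for $j=0$.

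For $j\ge1$, call a descendant *rich* if it has at least $\Lambda^{j-1}$ descendant nodes. Every other descendant lies at or below a non-rich child of a rich node. Hence there are at least $\Lambda/(2\Delta^3)$ rich nodes, and at least $\Lambda/\Delta^4$ of them have the same height. This number exceeds $\Delta^{2\lambda}$, so they lie more than $2\lambda$ levels below the given node.

By induction, each of them carries a fork of depth $j-1$. These forks lie in disjoint subtrees and use at most $2^JL\le\Delta$ cells each. So each is within distance $10\ell$ of at most $\Delta^2$ others.

Extend their tops upward to the given node. That node contains at most $(Kd)^2\le\Delta$ pairs, so more than $\Delta^2+1$ of the chains start at the same pair. Two of the corresponding forks are more than $10\ell$ apart. This proves the claim.

No fork of depth $J$ exists, and therefore
$$M\le\Delta^3\Lambda^J=2^{O(\sqrt{\log N}(\log\log N)^2)}.$$

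**Treewidth.** For a cell $C$, let $U_C$ be the union of a maximal family of disjoint blobs of size $d$ in $Z$ that meet $C$. Then $|U_C|\le Kd$. Every component of $Z-U_C$ that meets $C$ has fewer than $d$ vertices.

Delete $U_C$ for each of the $Md$ cells in the chosen blobs of $Q$. A remaining component either has fewer than $d$ vertices or avoids all these cells. In the second case it meets fewer than $d$ cells, by maximality of the family. Deleting their sets $U_C$ leaves only components with fewer than $d$ vertices. Hence
$$\operatorname{tw}(Z)\le(M+1)Kd^2+d.$$
Every component of $Y$ lies in some $Z$, so this proves the treewidth bound.

**Order.** Color $X$ arbitrarily. Let $X'$ be a colored graph satisfying the same counting sentences with $\operatorname{tw}(Y)+O(1)$ variables. The classes of the uncolored graph $X$ are definable with two variables. The same formulas partition $X'$, with the same class sizes and neighbor counts.

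Relativize to the non-singleton classes and apply [8]. This gives an isomorphism of the unresolved graphs that preserves classes and colors. Adjacency to a singleton class is determined by the neighbor counts. So the isomorphism extends to the singletons, and $w(H)\le\operatorname{tw}(Y)+O(1)$. ∎

#### Proof of Theorem 2

Take $n$ variables and $m=10^6n$ *constraints*, each an independent uniform set of five variables. The hypergraph $H^*$ has vertices $x^0,x^1$ for each variable $x$. For each constraint $c$ it has the 16 hyperedges $\{x^{a_x}:x\in c\}$ with $\sum_{x\in c}a_x$ even. Thus $N=2n+16m$.

With high probability the constraints have the following three properties, for an absolute constant $\alpha>0$.

**(E)** *Any $s\le\alpha n$ constraints contain at least $2s$ variables that occur in exactly one of them.*

Otherwise they span at most $3.5s$ variables. The probability of this is at most
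$$\binom ms\binom n{\lfloor3.5s\rfloor}\Big(\frac{3.5s}n\Big)^{5s}\le\big(O(\sqrt{s/n})\big)^s.$$
For small $\alpha$, these terms sum to $o(1)$.

**(D)** *Label the variables fixed, flipped or moved, with at least $n/10$ not fixed. Then at least $m/20$ constraints are disturbed, meaning that they contain a moved variable or an odd number of flipped ones.*

If more than $0.9n$ variables are flipped, a constraint is entirely flipped with probability above $1/2$. Otherwise, given four of its variables, at most one label of the fifth leaves it undisturbed. That label has probability at most $0.9+o(1)$. Apply Chernoff's bound and a union bound over the $3^n$ labelings.

**(A)** *Every permutation $\pi$ of the vertices has at most $m/10^4$ accidents.*

Here a constraint $c$ is an *accident* in two cases. The first is that $\pi$ maps a vertex of one of its variables to a vertex of another of its variables. The second is that $c$ is the variable set of the image, under $\pi$ or $\pi^{-1}$, of a hyperedge of an earlier constraint.

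Given the earlier constraints, an accident has probability $O(1/n)$. So (A) fails with probability at most $(2n)!\,2^m\,O(1/n)^{100n}=o(1)$.

Fix constraints with these properties, and put $p_1=1-\varepsilon$ for a sufficiently small constant $\varepsilon$. Call a constraint *damaged* if one of its hyperedges loses an incidence. With high probability, at most $160\varepsilon m$ constraints are damaged. Their variables form a set $P$ with $|P|\le800\varepsilon m$.

**Most vertices are fixed by all automorphisms.** Let $\pi$ be an automorphism of $H$. Label $x$ fixed or flipped if $\pi$ fixes or swaps $x^0,x^1$, and moved otherwise.

Let $c$ be disturbed and undamaged. Its hyperedges map to intact hyperedges. If they all map to hyperedges of $c$, then parity forces $c$ to be an accident. Otherwise one of them maps to a hyperedge of some $c'\ne c$, and the later of $c,c'$ is an accident. Each $c'$ arises from at most 16 constraints.

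So at most $17m/10^4+160\varepsilon m<m/20$ constraints are disturbed. By (D), $\pi$ moves fewer than $n/5$ vertices. A vertex moved by some automorphism is moved by at least half of all automorphisms. Hence fewer than $2n/5$ vertices are moved by any automorphism.

**Local flips.** Regard constraints as vectors over $\mathbb F_2$. For $|U|\le\alpha n/2$, let $\mathcal E(U)$ consist of the sums of at most $\alpha n$ constraints that are supported in $U$. By (E), each such sum uses at most $|U|/2$ constraints. So $\mathcal E(U)$ is a linear space.

Call an assignment on $U$ *consistent* if it is orthogonal to $\mathcal E(U)$. For $U\subseteq U'$ we have $\mathcal E(U)=\mathcal E(U')\cap\mathbb F_2^U$. Thus consistent assignments restrict and extend, within the size bound.

Call $x\notin P$ *forced* if it occurs in an element of $\mathcal E(P\cup\{x\})$. We claim that at most $|P|$ variables are forced. Otherwise take $t=|P|+1$ of them, each with a witnessing set of constraints.

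In any union of these sets, a variable occurring exactly once lies in $P$ or is one of the $t$ chosen variables. Add the sets one at a time and apply (E). Each union has at most $(|P|+t)/2<t$ constraints. But the $t$ witnessing sums are linearly independent, which is a contradiction.

By (D), fewer than $n/10$ variables lie in no constraint. We can therefore choose an unforced $x\notin P$ that lies in a constraint $c$ and whose vertices are fixed by all automorphisms. The constraint $c$ is undamaged.

Assign 0 to $P$ and 1 to $x$, and extend consistently to an assignment $a$ on $P\cup c$. Then
$$e=\{y^0:y\in c\},\qquad e'=\{y^{a_y}:y\in c\}$$
are hyperedges of $H$. They are non-isomorphic, because $x^0\in e\setminus e'$ is fixed by every automorphism.

**The game.** Compare $X$ with $e$ marked to $X$ with $e'$ marked. Duplicator maintains a consistent extension of $a$ to the variables of all pebbled vertices and hyperedges.

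To present a bijection, she extends the assignment separately to each variable and to each constraint. She shifts the corresponding vertices or hyperedges by the assigned bits. The shift on a constraint has even weight, so it permutes the hyperedges of that constraint. After Spoiler's move, she keeps the extension used for the chosen element.

Damaged constraints receive shift zero, and the shift on $c$ carries $e$ to $e'$. So incidences and marks are preserved. The strategy works whenever $|P|+5(k+2)\le\alpha n/2$, and this allows $k=\Omega(N)$. ∎

#### Proof of Remark 3

By [4], there are non-isomorphic connected graphs $F,F'$ with $\Theta(r)$ edges that are $r$-WL equivalent. Regard them as 2-uniform hypergraphs. Their incidence graphs are $\Omega(r)$-WL equivalent, since two pebbles simulate a pebble on an edge.

Let $H^*$ consist of $\Theta(N/r)$ disjoint copies of $F$. If $r$ is a sufficiently small multiple of $\log N$, depending on $p$, each copy survives intact with probability at least $N^{-1/2}$. So with high probability some copy survives. Replacing it by $F'$ gives a non-isomorphic hypergraph that is $\Omega(r)$-WL equivalent to $H$. ∎
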